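\documentclass[aps,prl,onecolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\lr}[1]{\left\langle #1 \right\rangle}
\newcommand{\e}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Universal high-frequency response of hard-threshold neurons with colored Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fluctuation-dissipation relations express the firing-rate susceptibility $\chi$ of an integrate-and-fire (IF) neuron by spike and voltage correlations, but for a general colored noise neither side is known. We consider stationary IF neurons with a finite hard threshold, Lipschitz intrinsic currents with finite moments, and additive Gaussian noise whose spectrum obeys mild polynomial bounds. We prove that $\chi$ divided by the firing rate $r_0$ is a function of the noise alone, up to a remainder that is square integrable against the noise spectrum. Nonlinearity, adaptation, refractoriness, and network input enter only this remainder. With $V(\omega)$ the noise variance below frequency $\omega$, we then show: i) a nonzero high-frequency limit of $\chi$ requires a finite total variance; ii) for a spectrum $\propto\omega^{-\alpha}$, $|\alpha|<1$, with power-law small corrections, the gain tends to $r_0\sqrt{\vartheta_\alpha/V(\omega)}$ and the phase lag to $(1-\alpha)45^\circ$, in the mean square over octaves, where $\vartheta_\alpha\in(0,1]$ depends only on $\alpha$; iii) for $1/f$ noise, $\chi$ approaches $r_0\sqrt{2/(\pi V(\omega))}$ in a logarithmic average.
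\end{abstract}
\maketitle

How quickly a population of neurons can follow a change of its input depends on the noise that drives the cells. For the leaky IF model with white noise of intensity $D$, the susceptibility decays as $r_0/\sqrt{-i\omega D}$, with a phase lag of $45^\circ$ \cite{BruCha01,LinLSG01}. For exponentially correlated noise it tends to a constant without lag, so the response is instantaneous \cite{BruCha01,FouBru02}. These results and their refinements \cite{SchDie15} come from Fokker-Planck equations, which are solved for one neuron model and one Markovian noise at a time. General correlation functions have been treated for level crossings of a smooth Gaussian voltage without reset \cite{TchWol11}. Neurons with reset and long-memory or $1/f$ noise have been studied mainly by simulation \cite{SobBab11,RicOri18}.

A different route was opened by Lindner \cite{Lin22}. Consider the voltage dynamics
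\be
\frac{dv}{dt}=F(t)+\eta(t)+s(t),
\label{eq:model}
\ee
where $s$ is a stimulus, $\eta$ is a stationary zero-mean Gaussian noise with power spectrum $S(\omega)$, and $F$ collects all other currents. When $v$ reaches the threshold $v_T$, a spike time $t_i$ is recorded and $v$ is reset to $v_R$. The output is $x(t)=\sum\delta(t-t_i)$. For $F=f(v)-a$, with an adaptation current $a$ of time constant $\tau_a$ and jump size $\Delta_a$, he obtained the fluctuation-dissipation relation (FDR)
\be
\chi\,S=S_{x\eta}=\Big(v_T-v_R+\frac{\Delta_a\tau_a}{1+i\omega\tau_a}\Big)S_{xx}+i\omega S_{xv}-S_{xf(v)} .
\label{eq:FDR}
\ee
It requires no Markov property, and it has been extended to refractory periods, shot noise, and the voltage response \cite{PutLin24,StuLin24,KleLin25}. However, it relates one unknown function to several others. It does not tell us how large the response is, or which properties of the cell and of the noise determine it.

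Here we answer these questions at high frequencies, for the model behind \e{FDR} and for a much larger class. The main result, Theorem~\ref{th:univ}, is that the neuron enters only through its firing rate, up to a bounded remainder. Two ideas are used. i) The rate of a perfect integrator is a log-concave functional of its input, and this makes its spike-triggered average very rigid. ii) Every spike of any neuron in the class is a record of the integrated noise plus a drift, and a small current pulse of random size spreads the spike over the neighboring records. Log-concavity was used for IF likelihoods in \cite{PanPil04}. Running maxima are a standard tool for persistence problems \cite{Mol99,AurGui18}. We first treat the perfect integrator, then the general neuron, and finally evaluate the universal response for specific spectra.

\medskip
\emph{Model and measures.--} We write $\tilde y(\omega)=\int y(t)e^{i\omega t}dt$, so that $\arg\chi>0$ is a lag. Throughout, we assume that for some $C_0$, some $\epsilon\in(0,1)$, and some integer $\nu\ge1$,
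\be
S(\omega)\le C_0\big(|\omega|^{\epsilon-1}+|\omega|^{1-\epsilon}\big),\qquad
\int\frac{d\omega}{(1+\omega^2)^{\nu}S(\omega)}\le C_0 .
\label{eq:S}
\ee
This admits white, Ornstein-Uhlenbeck, and fractional noise, $1/f$ noise with a low-frequency cutoff, and their sums. We define
\[
V(\Omega)=\int_{-\Omega}^{\Omega}S\,\frac{d\omega}{2\pi},\qquad
(g,h)=\int g\,h^*S\,\frac{d\omega}{2\pi},\qquad \|g\|^2=(g,g),
\]
and $\|g\|_\Omega$ is the same norm restricted to $|\omega|<\Omega$. The integrated noise $X(t)=\int_0^t\eta$ has variance at most $C(|t|^\epsilon+|t|^{2-\epsilon})$. Hence, with $\gamma=\epsilon/4$,
\be
B=\sup_{|t|\le1,\;u>0}\frac{|X(t)-X(t-u)|}{u^\gamma+u^{1-\gamma}}
\label{eq:B}
\ee
has Gaussian tails, by the inequalities of Dudley and Borell \cite{AdlTay07}. The letters $c$ and $C$ denote positive constants that may change from line to line.

We make four assumptions on the neuron.
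\begin{itemize}
\item[(N1)] \emph{Hard threshold.} Between spikes, $v$ is continuous and below $v_T<\infty$. At a spike it reaches $v_T$ and is reset to a value $\le v_R<v_T$. \e{model} holds whenever $v_R<v<v_T$.
\item[(N2)] \emph{Causality.} For each $t_0$ there is a random variable $\Sigma$ that contains the history up to $t_0$ and all sources of randomness other than $\eta$. Its conditional law given $\eta$ depends only on the noise before $t_0$. After $t_0$, the pair $(v,F)$ is a causal function of $\Sigma$ and of the input $\eta+s$.
\item[(N3)] \emph{Lipschitz currents.} Fix $\Sigma$ and $t\le t_0+1$. If two inputs give voltages $v,v'$ that stay in $(v_R,v_T)$ on $[t_0,t]$, then $|F(t)-F'(t)|\le L\sup_{[t_0,t]}|v-v'|$, with a constant $L$.
\item[(N4)] \emph{Steady state.} For $s\equiv0$ the process $(\eta,v,F)$ is stationary with rate $r_0>0$, and all moments of $F^*=\sup\{F(t)_+:|t|\le1,\ v_R<v(t)<v_T\}$ are finite.
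\end{itemize}
Every causal steady state of the leaky or adaptive exponential model of \cite{Lin22} qualifies. The assumptions also allow refractory periods, subthreshold gating variables, non-Gaussian input, and synaptic currents from a recurrent network whose other cells have independent noise. As in \cite{Lin22}, the steady state is assumed. It need not be unique.

We recall why the first equality in \e{FDR} holds. Let $s$ have compact support after $t_0$ and $\int|\tilde s|^2/S\,d\omega<\infty$. There is a Gaussian variable $\zeta$, linear in the noise, with $\lr{\zeta\eta(t)}=s(t)$ and $\lr{\zeta^2}=\int|\tilde s|^2/S\,d\omega/2\pi$. By (N2) and the Cameron-Martin formula, applying the stimulus $\theta s$ is equivalent to weighting the spontaneous ensemble with
\be
\exp\big(\theta\zeta-\theta^2\lr{\zeta^2}/2\big).
\label{eq:CM}
\ee
Spike counts have finite moments, as shown in the proof of Theorem~\ref{th:univ}. So the linear response exists and equals $\lr{x(t)\zeta}$, which is the Furutsu-Novikov relation $\chi=S_{x\eta}/S$.

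A linear observable $\xi_t=\int\psi(u)\eta(t-u)du$, with real $\psi$, is said to have the filter $\tilde\psi$. The standard deviation of $\xi=\xi_0$ is $\|\xi\|=\|\tilde\psi\|$. Let $\lr{\cdot}_x$ be the spike-triggered average. For smooth $\tilde\psi$ of compact support, the relation then reads
\be
\lr{\xi}_x=\frac1{r_0}\Big\langle\sum_{0\le t_i<1}\xi_{t_i}\Big\rangle=(\chi/r_0,\tilde\psi).
\label{eq:STA}
\ee

\medskip
\emph{Perfect IF model with colored noise.--} A perfect integrator, $F\equiv\mu>0$, fires whenever the running maximum $M_\mu(t)=\sup_{t'\le t}[X(t')+\mu t']$ passes one of a set of equally spaced levels. Put $Z(u)=X(0)-X(-u)$ and $\sigma^2(u)=\lr{Z(u)^2}$. The time since the last record is
\[
A_\mu=\mathop{\rm argmin}_{u\ge0}\,[Z(u)+\mu u].
\]
It is almost surely unique, because the increments of $Z$ have nonzero variance \cite[Lemma 2.6]{KimPol90}. To first order, a stimulus changes $M_\mu(0)$ by its integral up to time $-A_\mu$. The normalized susceptibility of this model is therefore
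\be
g_\mu(\omega)=\mu^{-1}\lr{e^{i\omega A_\mu}} ,
\label{eq:g}
\ee
and we take \e{g} as the definition of $g_\mu$.

Call a probability measure $Q$ a \emph{log-concave ensemble} if it arises from the Gaussian ensemble by weighting with a log-concave function. We write $Q[\cdot]$ for its averages and $Q[\,\cdot\,;E]$ for averages restricted to an event $E$. All weights below are monotone limits of log-concave functions of finitely many Gaussian variables and grow at most linearly.

\begin{lemma}\label{le:compare}
In a log-concave ensemble, every variable $\xi$ that is linear in the noise satisfies
\be
Q[e^\xi]\le\exp\big(Q[\xi]+\|\xi\|^2/2\big).
\label{eq:subg}
\ee
Let $Q,Q'$ be two such ensembles and let $Q(E)\ge1/2$. If $Q[e^\xi;E]\le\Lambda\,Q'[e^\xi]$ for all $\xi$ in some linear space, then for these $\xi$
\[
|Q[\xi]-Q'[\xi]|\le\big(\sqrt{2\ln(2\Lambda)}+\sqrt2\big)\|\xi\| .
\]
If $Q(E)=1$, the prefactor can be replaced by $\sqrt{2\ln\Lambda}$.
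\end{lemma}

\begin{proof}
The quantity $e^{-\theta^2\|\xi\|^2/2}Q[e^{\theta\xi}]$ is the Gaussian average of the weight after a shift proportional to $\theta$. Marginals of log-concave functions are log-concave \cite{Pre73}, so its logarithm is concave in $\theta$ and lies below its tangent at $0$. This is the standard bound \e{subg}. It implies that the $Q$-variance of $\xi$ is at most $\|\xi\|^2$, whence $|Q[\xi|E]-Q[\xi]|\le\sqrt2\|\xi\|$. By Jensen's inequality,
\[
\theta\,Q[\xi|E]\le\ln\frac{\Lambda}{Q(E)}+\theta\,Q'[\xi]+\frac{\theta^2\|\xi\|^2}{2}.
\]
Optimizing over $\theta$ of either sign gives the claim.
\end{proof}

To apply this to records, we sample time with a step $\delta$. Limits $\delta\to0$ are taken along powers of two. With $\iota(u)=u$, define
\[
w(y)=\Big(\inf_{j\ge1}y(j\delta)\Big)_+,\qquad \Phi(h)=\lr{w(Z+h)}/\delta .
\]
Then $w(Z+\mu\iota)$ is the increment of the sampled running maximum in the last step before time $0$. The function $w$ is nondecreasing, and it is log-concave because it is the positive part of a concave function. Hence $\Phi$ is nondecreasing and log-concave. Let $Q_\mu$ be the log-concave ensemble with weight proportional to $w(Z+\mu\iota)$.

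\begin{lemma}\label{le:record}
We have $\Phi(\mu\iota)=\mu$. There is a positive measure $\rho$ on $\{\delta,2\delta,\dots\}$, depending on $\mu$, such that for all $h$ of at most linear growth
\be
\Phi(\mu\iota+h)\le\mu\exp\int h\,d\rho .
\label{eq:tangent}
\ee
Let $k(u)=\rho(u,\infty)$ for $u\ge0$, and let $g^\delta_\mu=\tilde k$. Then $|g_\mu^\delta|\le1/\mu$, $g_\mu^\delta\to g_\mu$ pointwise as $\delta\to0$, and
\be
Q_\mu[\xi]=\int\lr{\xi Z(u)}\rho(du)=(g_\mu^\delta,\tilde\psi).
\label{eq:mean}
\ee
If $\sigma$ is nondecreasing and $t>0$ is a multiple of $\delta$, then
\be
Q_\mu[Z(t)]\ge\sqrt{2/\pi}\,\sigma(t)-\mu t .
\label{eq:lower}
\ee
\end{lemma}

\begin{proof}
We may set $h(0)=0$. If $y(0)=0$, then $w(y)=\inf_{j\ge1}y(j\delta)-\inf_{j\ge0}y(j\delta)$. For $y=Z+\mu\iota$, the process $y(\cdot+\delta)-y(\delta)$ has the law of $y$. This gives $\lr{w(y)}=\lr{y(\delta)}=\mu\delta$. It also shows that the minimizer over $j\ge1$ has the law of $A^\delta+\delta$, where $A^\delta$ is the minimizer over $j\ge0$. Therefore
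\[
\frac{d}{d\theta}\Phi(\mu\iota+\theta h)\Big|_{\theta=0}=\frac{\lr{h(A^\delta+\delta)-h(A^\delta)}}{\delta}=:\mu\int h\,d\rho .
\]
We may differentiate under the average because the minimizers are almost surely unique and, for small $\theta$, bounded by a polynomial in $B$.

Monotonicity of $\Phi$ gives $\rho\ge0$, and log-concavity gives \e{tangent}. The function $\mu k$ is the density of $A^\delta$ plus an independent variable uniform on $[0,\delta]$. Since $A^\delta\to A_\mu$ almost surely, the statements on $g_\mu^\delta$ follow. Taking $h(u)=\lr{\xi Z(u)}$, the Gaussian shift formula gives \e{mean}.

If $\sigma$ is nondecreasing, then $\lr{Z(u)Z(t)}\ge0$ for all $u\ge0$. The conditional mean of the weight given $Z(t)=z$ is then nondecreasing in $z$, and it vanishes for $z\le-\mu t$. So $Q_\mu[Z(t)]$ is at least the Gaussian mean of $Z(t)$ given $Z(t)>-\mu t$. The mean excess of a Gaussian variable over a level decreases with the level, which gives \e{lower}.
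\end{proof}

We note two consequences. For $\mu\ge1$, monotonicity of $w$ gives $Q_1\le\mu Q_\mu$. By Lemma~\ref{le:compare}, \e{mean}, and Fatou's lemma,
\be
\|g^\delta_1-g^\delta_\mu\|\le\sqrt{2\ln\mu},\qquad \|g_1-g_\mu\|\le\sqrt{2\ln\mu}.
\label{eq:drift}
\ee
Next, let $\tilde\psi$ be smooth with compact support, so that $\xi_t$ is continuous. Sum \e{subg} over the time steps in $(0,\ell]$ and let $\delta\to0$. The sampled maximum converges locally uniformly to $M_\mu$, and Fatou's lemma gives
\be
\Big\langle\int_0^\ell e^{\xi_t}\,dM_\mu(t)\Big\rangle\le\mu\ell\,\exp\big((g_\mu,\tilde\psi)+\|\xi\|^2/2\big).
\label{eq:cont}
\ee

\medskip
\emph{General IF model.--} The spike-triggered ensemble of a general neuron need not be log-concave. We show that it is a mixture of pieces, each of which is dominated by a record ensemble.

\begin{theorem}\label{th:univ}
Under \e{S} and (N1)--(N4),
\be
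\int\Big|\frac{\chi(\omega)}{r_0}-\lr{e^{i\omega A_1}}\Big|^2S(\omega)\,\frac{d\omega}{2\pi}\le C<\infty .
\label{eq:univ}
\ee
The constant depends only on $C_0,\epsilon,\nu,L$, and $v_T-v_R$, on a lower bound for $r_0$, and on bounds for the moments of $F^*$. In particular, any two such neurons with the same noise spectrum satisfy $\|\chi/r_0-\chi'/r_0'\|<\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: sorting the spikes.} Let $n_0=\lceil8L\rceil+2$. The \emph{class} of a spike at time $t$ is the smallest integer $n\ge n_0$ such that
\begin{itemize}
\item[(a)] $v_R<v<v_T$ and $F\le n$ on $[t-2/n,t)$;
\item[(b)] $X(t)-X(t-u)+nu\ge0$ for all $u>0$.
\end{itemize}
Consider a spike at $t\in[0,1]$, and let $T$ be the uninterrupted time spent in $(v_R,v_T)$ before it. If $T<1$, the voltage has risen from $v_R$ to $v_T$ in this time, so $v_T-v_R\le(F^*+2B)T^\gamma$. Thus
\[
T\ge T_0=\min\Big\{1,\Big(\frac{v_T-v_R}{F^*+2B}\Big)^{1/\gamma}\Big\},
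\]
and $[0,1]$ contains at most $1+1/T_0$ spikes. For $u<T_0$, \e{model} gives $X(t)-X(t-u)\ge-F^*u$. For $u\ge T_0$, \e{B} gives $X(t)-X(t-u)\ge-2Bu/T_0$. Hence the class is at most $n_0+F^*+(3+2B)/T_0+1$. All these bounds have finite moments. So the fractions $p_n$ of spikes of class $n$ satisfy $\sum p_n=1$ and $\sum np_n\le C$.

\emph{Step 2: spreading a spike over records.} Fix $n$ and put $\ell=1/n$, $W(t)=X(t)+(n+1)t$, and $M=M_{n+1}$. Take a smooth bump $\varphi_0\ge0$ supported in $[-1,0]$, and define the pulse $\varphi(t)=c\,\ell^\nu\varphi_0(t/\ell)$. We have $|\tilde\varphi_0(\ell\omega)|^2\le C\ell^{-2\nu}(1+\omega^2)^{-\nu}$. By \e{S} we can therefore choose $c$, independently of $n$, so that $\varphi\le1$ and the variable $\zeta$ associated with $\varphi$ has $\|\zeta\|\le1$. The charge of the pulse is $q=\int\varphi=c'\ell^{\nu+1}$.

Fix the noise and the variable $\Sigma$ at $t_0=-\ell$. For $\theta\in[0,1]$, let $v^\theta$ be the voltage when $\eta$ is replaced by $\eta+\theta\varphi$. Let $\Theta$ be the set of $\theta$ for which there is a spike of class $n$ in $[0,\ell)$, with (b) referring to the replaced noise. By (a) this spike is unique. Call its time $\tau_\theta$. Since $\theta\varphi\le1$, condition (b) shows that $\tau_\theta$ is a record time of the \emph{unperturbed} path $W$, that is, $M(\tau_\theta)=W(\tau_\theta)$.

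Take $\theta<\theta'$ in $\Theta$ and let $\tau=\min(\tau_\theta,\tau_{\theta'})$. On $[-\ell,\tau)$ both voltages lie in $(v_R,v_T)$, and their difference obeys
\[
d(t)=v^{\theta'}(t)-v^\theta(t)=(\theta'-\theta)\int_{-\ell}^t\varphi+\int_{-\ell}^t(F^{\theta'}-F^\theta).
\]
By (N3) and $2\ell L\le1/4$, the last term is at most $\frac14\sup|d|$ in modulus. So $\sup|d|\le\frac43(\theta'-\theta)q$, and $d(\tau-)\ge(\theta'-\theta)q/2$. Hence $\tau_{\theta'}<\tau_\theta$, and at time $\tau_{\theta'}$ the voltage $v^\theta$ is still at least $(\theta'-\theta)q/2$ below threshold. While it covers this distance, $F^\theta\le n$ and $\varphi=0$, so $W$ rises at least as much. Therefore
\[
M(\tau_\theta)-M(\tau_{\theta'})\ge(\theta'-\theta)\,q/2 .
\]
The map $\theta\mapsto M(\tau_\theta)$ thus carries Lebesgue measure on $\Theta$ to a measure with density at most $2/q$. All but countably many values of $M$ are attained at a single time. Consequently, for every realization,
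\be
\int_\Theta e^{\xi_{\tau_\theta}}\,d\theta\le\frac2q\int_0^\ell e^{\xi_t}\,dM(t),
\label{eq:spread}
\ee
where $\xi_t$ is evaluated on the unperturbed noise and has a smooth filter of compact support.

\emph{Step 3: averaging.} Let $J(\Sigma,\eta)$ be the sum of $e^{\xi_{t_i}}$ over the spikes of class $n$ in $[0,\ell)$. Its mean is $r_0\ell p_n\lr{e^\xi\,|\,n}_x$. By \e{CM}, for every $\theta$,
\[
\lr{J(\Sigma,\eta)}=\lr{J(\Sigma,\eta+\theta\varphi)\,e^{-\theta\zeta-\theta^2\|\zeta\|^2/2}} .
\]
The pulse changes $\xi_t$ by $\theta\lr{\xi_t\zeta}\le\|\xi\|$. Integrate over $\theta\in[0,1]$, and use \e{spread} and the Cauchy-Schwarz inequality:
\[
\lr J\le\frac{2e^{\|\xi\|}}{q}\Big\langle e^{2|\zeta|}\,[M(\ell)-M(0)]\Big\rangle^{1/2}\Big\langle\int_0^\ell e^{2\xi_t}dM\Big\rangle^{1/2}.
\]
The first average is bounded, since $M(\ell)-M(0)\le2B+2$. The second is controlled by \e{cont}. We obtain
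\[
p_n\lr{e^\xi\,|\,n}_x\le Cn^{\nu+2}\exp\big((g_{n+1},\tilde\psi)+\|\xi\|+\|\xi\|^2\big).
\]
Apply Jensen's inequality to multiples of $\pm\xi$ and optimize as in Lemma~\ref{le:compare}. Together with \e{drift}, this gives for $p_n>0$
\[
\big|\lr{\xi\,|\,n}_x-(g_1,\tilde\psi)\big|\le\Big(1+2\sqrt{\ln(Cn^{\nu+2}/p_n)}+\sqrt{2\ln(n+1)}\Big)\|\xi\| .
\]
Multiply by $p_n$ and sum over $n$. The bound on $\sum np_n$ also bounds $\sum p_n\ln n$ and $\sum p_n\ln(1/p_n)$. By \e{STA}, $|(\chi/r_0-g_1,\tilde\psi)|\le C\|\tilde\psi\|$ for all smooth filters of compact support, which proves \e{univ}.
\end{proof}

The constant in \e{univ} does not involve the variance of the noise. For example, $S=2D/(1+\omega^2\tau_s^2)$ obeys \e{S} uniformly in $0\le\tau_s\le1$. The next result shows that, for low-pass noise of infinite variance, the two functions compared in \e{univ} each have infinite norm. Their difference is then negligible.

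\medskip
\emph{A sum rule for the gain.--} Since $\int dV/V=\ln V$, the following theorem says that $|\chi|^2$ is of order $r_0^2/V(\omega)$ in an average over $\ln V$.

\begin{theorem}\label{th:sum}
Assume \e{S} and (N1)--(N4).

(i) Whenever $V(\Omega)\ge1$,
\be
\|\chi/r_0\|_\Omega\le\sqrt{\ln V(\Omega)}+C .
\label{eq:sum}
\ee
If $V(\infty)=\infty$, the essential lower limit of $|\chi|^2V/r_0^2$ as $\omega\to\infty$ is therefore at most $1$, and $\chi$ cannot tend to a nonzero constant.

(ii) If $V(\infty)=\infty$ and $S$ is nonincreasing in $|\omega|$, then $\liminf_{\Omega\to\infty}\|\chi/r_0\|_\Omega^2/\ln V(\Omega)\ge c$, with an absolute constant $c>0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:univ} we may replace $\chi/r_0$ by $g_1$. By bounded convergence it suffices to treat $g_1^\delta$ for small $\delta$.

(i) From \e{drift} and $|g^\delta_\mu|\le1/\mu$ we get $\|g_1^\delta\|_\Omega\le\sqrt{2\ln\mu}+\sqrt{V(\Omega)}/\mu$. Choose $\mu=\sqrt{V(\Omega)}$.

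(ii) Define $\omega_j$ by $V(\omega_j)=2^j$ for $j\ge0$, and set $\omega_{-1}=0$. Let $a_i$ be the norm of $g_1^\delta$ on the band $\omega_{i-1}<|\omega|<\omega_i$. The proof of (i) gives $a_i\le\sqrt i+1$. Let $t$ be a power of two in $[1/(2\omega_j),1/\omega_j]$.

The filter of $Z(t)$ has modulus $|2\sin(\omega t/2)/\omega|\le t$. This modulus is at least $0.9\,t$ for $|\omega|<\omega_j$, so $\sigma(t)\ge0.9\,t\,2^{j/2}$. On a band $i>j$ it is at most $8t\,2^{j-i}$, because concavity of $V$ gives $\omega_{i-1}\ge2^{i-1-j}\omega_j$. The substitution $\omega\to\omega/t$ shows that $\sigma^2(t)/t$ is nondecreasing, so \e{lower} applies. With \e{mean} we find for $j\ge5$ and $\delta\le t$
\[
\tfrac12\,t\,2^{j/2}\le Q_1[Z(t)]\le8t\,2^{j/2}\sum_i2^{-|i-j|/2}a_i .
\]
By the Cauchy-Schwarz inequality, $\sum_i2^{-|i-j|/2}a_i^2\ge c$. Sum over $5\le j\le J/2$. The terms with $i>J$ contribute $o(1)$, so $\|g_1^\delta\|^2_{\omega_J}\ge cJ-C$ with absolute constants.
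\end{proof}

\medskip
\emph{Power-law noise.--} For spectra with a power-law tail we can determine both gain and phase.

\begin{theorem}\label{th:power}
Assume \e{S} and (N1)--(N4). Let $S(\omega)=c_0\,\omega^{-\alpha}[1+O(\omega^{-\epsilon'})]$ as $\omega\to\infty$, with $c_0,\epsilon'>0$ and $|\alpha|<1$. There is a number $\vartheta_\alpha$, depending only on $\alpha$, such that for some $\omega_0>0$
\be
\int_{\omega_0}^\infty\Big|\frac{\chi(\omega)\sqrt{V(\omega)}}{r_0}-\sqrt{\vartheta_\alpha}\;e^{i\pi(1-\alpha)/4}\Big|^2\frac{d\omega}{\omega}<\infty .
\label{eq:power}
\ee
The mean number of extra spikes fired in $[0,T]$ after a weak current step at time $0$ is, per unit current,
\be
R(T)\sim\frac{r_0T}{\Gamma\big((5-\alpha)/2\big)}\sqrt{\frac{\vartheta_\alpha}{V(1/T)}}\qquad(T\to0).
\label{eq:step}
\ee
We have $\vartheta_0=2/\pi$ and, with $H=(1+\alpha)/2$,
\be
\frac{H\,\Gamma(1+H)}{\pi\,\Gamma(2-H)\,\Gamma(1+2H)}\le\vartheta_\alpha\le1 .
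\label{eq:bounds}
\ee
\end{theorem}

The gain decays with the exponent $1-H$, which is Molchan's persistence exponent of fractional Brownian motion \cite{Mol99}. Sharp persistence asymptotics for that process have been obtained recently \cite{Mon26,Sharp26}. Steps 1--3 below concern the same kind of question. We prove them directly because we need mean-square control on the frequency axis, and we claim no new persistence result.

\begin{proof}
Rescaling the voltage leaves $\chi\sqrt V$ unchanged, so we may take $c_0=\Gamma(1+2H)\sin\pi H$. In Steps 1--3 the spectrum is exactly $S_0=c_0|\omega|^{-\alpha}$, so that $\sigma(u)=u^H$, and constants depend only on $H$.

\emph{Step 1: a uniform bound.} We claim that for all $\mu,\delta>0$
\be
k(u)\le Cu^{-H},\qquad |g_\mu^\delta(\omega)|\le C|\omega|^{H-1}.
\label{eq:apriori}
\ee
The covariance of $Z$ is nonnegative, and it is at least $1/2$ on $[1,2]^2$. By \e{mean}, $m(u)=Q_\mu[Z(u)]\ge\rho[1,2]/2$ on $[1,2]$. By \e{subg}, the process $Z-m$ is sub-Gaussian under $Q_\mu$, with the variance parameters of $Z$. Dudley's inequality gives $Q_\mu[\max_{[1,2]}|Z-m|]\le C_1$.

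Suppose that $\rho[1,2]\ge4C_1+4$. Then $Z\ge2$ on $[1,2]$ with $Q_\mu$-probability at least $1/2$. On this event, subtracting the indicator $\mathbf 1_{[1,2]}$ from $Z+\mu\iota$ reduces $w$ by at most a factor of two. With \e{tangent},
\[
\mu/4\le\Phi(\mu\iota-\mathbf 1_{[1,2]})\le\mu e^{-\rho[1,2]}\le\mu e^{-4},
\]
a contradiction. So $\rho[1,2]\le C$ for all $\mu$ and $\delta$, and self-similarity gives $\rho[u,2u]\le Cu^{-H}$. Summing over octaves proves the first bound in \e{apriori}. The second follows from $|\tilde k(\omega)|\le\int_0^{1/\omega}k+2k(1/\omega)/\omega$, valid for $\omega>0$ since $k$ is nonincreasing.

\emph{Step 2: high frequencies forget the drift.} We improve \e{drift} to
\be
\int_1^\infty|g_\mu-g_1|^2S_0\,d\omega\le C\qquad\text{for all }\mu\le1 .
\label{eq:forget}
\ee
Split the noise at $|\omega|=1$ into independent parts $\eta_<$ and $\eta_>$, so that $Z=Z_<+Z_>$. Put
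\[
N=\sup_{0\le u\le1}|\eta_<(-u)|+\sup_{u>0}\frac{|Z_>(u)|}{\max(1,u^{H/2})}.
\]
By \e{mean} and \e{apriori}, the $Q_\mu$-mean of $Z_>(u)-Z_>(u')$ is at most $C\min(1,|u-u'|^H)$ in modulus. Its Gaussian standard deviation obeys the same bound. By \e{subg}, so does each of its $L^p(Q_\mu)$ norms, with $C$ depending on $p$. Likewise, the $L^p(Q_\mu)$ norms of $\eta_<$ and of its increments are at most $C$ and $C|u-u'|$. Apply Kolmogorov's continuity criterion on unit intervals, with $pH>2$, and sum over the intervals. This gives a constant $N_0$ such that $Q_\mu(N\le N_0)\ge1/2$ for all $\mu$ and $\delta$.

Let $Z'$ be an independent copy of $Z$, let $\mu,\delta\le1$, and set $\Lambda=3N_0+1$ and $b(u)=\min(u,u^{H/2})$. We exchange the slow parts of the two copies. If $N,N'\le N_0$, then
\be
w(Z+\mu\iota)\,w(Z'+\iota)\le w\big(Z'_<+Z_>+(\Lambda+1)\iota\big)\,w\big(Z_<+Z'_>+\mu\iota+\Lambda b\big).
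\label{eq:swap}
\ee
To see this, assume that both factors on the left are positive. Each is at most $N_0+1$, as the value at $u=\delta$ shows. For $u\le1$, the two arguments on the right are at least $Z+\mu\iota$ and $Z'+\iota$, respectively. For $u\ge1$ they exceed $Z'+\iota$ and $Z+\mu\iota$, respectively, by at least $\Lambda-2N_0=N_0+1$, and the latter functions are positive on the grid. So each factor on the right dominates the corresponding one on the left.

Multiply \e{swap} by $e^\xi$, with $\xi$ linear in $\eta_>$, and average. The exchanged processes are again independent copies of $Z$, so
\[
\tfrac12\,\mu\,Q_\mu[e^\xi;N\le N_0]\le(\Lambda+1)\,Q_{\Lambda+1}[e^\xi]\;\Phi(\mu\iota+\Lambda b).
\]
By \e{apriori}, $\int b\,d\rho=\int kb'\,du\le C$. Hence $\Phi(\mu\iota+\Lambda b)\le C\mu$ by \e{tangent}, and the small factor $\mu$ cancels. Lemma~\ref{le:compare} now bounds the norm of $g_\mu^\delta-g^\delta_{\Lambda+1}$ on $|\omega|>1$ by a constant. Using this for $\mu$ and for $1$, and letting $\delta\to0$, we obtain \e{forget}.

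\emph{Step 3: the limit.} Put $G(y)=e^{(1-H)y}g_1(e^y)$. The variable $A_\mu$ has the law of $\mu^{-1/(1-H)}A_1$. So $\omega^{1-H}g_\mu(\omega)=G(\ln\omega+\tau)$ with $\tau=\ln(1/\mu)/(1-H)$. By \e{forget}, the functions $G(\cdot+\tau)-G$, $\tau\ge0$, form a bounded set in $L^2(0,\infty)$.

Let $U$ be a weak limit along a sequence $\tau_j\to\infty$. For fixed $\tau$, the squared norm of $G(\cdot+\tau_j+\tau)-G(\cdot+\tau_j)$ is the tail of a convergent integral and tends to zero. So $G+U$ is invariant under shifts and equals a constant $G_\infty$. We conclude that
\be
\int_0^\infty|G(y)-G_\infty|^2dy<\infty .
\label{eq:G}
\ee
As $\mu\to0$, therefore, $g_\mu\to G_\infty\omega^{H-1}$ in $L^2_{\rm loc}(0,\infty)$, dominated as in \e{apriori}. Each $g_\mu$ is the Fourier transform of a positive measure on $[0,\infty)$, so the same holds for the limit. By homogeneity this measure is $\kappa u^{-H}du$ with $\kappa\ge0$. Thus $G_\infty=\kappa\,\Gamma(1-H)e^{i\pi(1-H)/2}$, which is the phase in \e{power}.

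Define $\vartheta_\alpha=|G_\infty|^2c_0/[2\pi(1-H)]$, which is the value of $|G_\infty\omega^{H-1}|^2V(\omega)$. Let $\delta\to0$ and then $\mu\to0$ in \e{mean} and \e{lower}, with $\xi=Z(1)$. Using $\int_0^\infty\omega^{-H-1}(1-e^{-i\omega})d\omega=\Gamma(1-H)e^{i\pi H/2}/H$, we get
\[
|G_\infty|\,\frac{c_0\,\Gamma(1-H)}{\pi H}\ge\sqrt{2/\pi}.
\]
This is the lower bound in \e{bounds}.

\emph{Step 4: general spectra.} Let $S_1=\min(S,S_0)$. Write the noises with spectra $S$ and $S_0$ as independent sums $\eta_1+\eta_2$ and $\eta_1+\eta_3$. Let $Q$ and $Q^0$ be their record ensembles at $\mu=1$. The spectra of $\eta_2$ and $\eta_3$ are $O(\omega^{-\alpha-\epsilon'})$. Hence there is $H'\in(H,1)$ such that the analogues $B_2,B_3$ of \e{B}, now with the denominator $b(u)=u^{H'}+u$, are almost surely finite.

Let $E_j=\{|Z_j|\le\Lambda b\}$. By stationarity, summing over the time steps in $(0,1]$ gives $Q(E_2^c)\le\lr{2B+1;\,B_2>\Lambda}$, and similarly for $Q^0(E_3^c)$. So we can fix $\Lambda$, independently of $\delta$, such that $Q(E_2)$, $Q^0(E_3)$, and the Gaussian probability of $E_3$ are all at least $1/2$.

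Let $Q'$ be the ensemble with weight $w(Z_1+\iota+\Lambda b)$. This weight dominates that of $Q$ on $E_2$ and that of $Q^0$ on $E_3$. With subscripts referring to $S_1$ and $S_0$, its normalization satisfies
\[
\Phi_1(\iota+\Lambda b)\le2\,\Phi_0(\iota+2\Lambda b)\le2\exp\Big(2\Lambda\int k_0b'\,du\Big)\le C,
\]
by \e{tangent}, \e{apriori}, $H'>H$, and $\int k_0=1$. Apply Lemma~\ref{le:compare} to the pairs $(Q,Q')$ and $(Q^0,Q')$, for $\xi$ linear in $\eta_1$. For such $\xi$, \e{mean} holds with $S_1$ in the scalar product. Letting $\delta\to0$, we find that the functions $g_1$ for $S$ and for $S_0$ differ by an element of $L^2(S_1d\omega)$.

Combine this with \e{G} and Theorem~\ref{th:univ}. Since $V$ agrees with its pure power-law form up to a relative error that decays as a power of $\omega$, \e{power} follows. Comparison with \e{sum} gives $\vartheta_\alpha\le1$. For white noise, $V=2D\omega/\pi$, and the leaky model has $|\chi|^2\sim r_0^2/(D\omega)$ \cite{BruCha01,LinLSG01}. This gives $\vartheta_0=2/\pi$.

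\emph{Step 5: the step response.} By causality we may use the stimulus $s=\mathbf 1_{[0,T]}$, which is admissible in \e{CM} because $\alpha<1$. Then $R(T)=\int\chi|\tilde s|^2d\omega/2\pi$. The kernel $r_0\kappa u^{-H}$ contributes $r_0|G_\infty|T^{2-H}/\Gamma(3-H)$, which is asymptotic to the right side of \e{step}. It remains to bound the error.

By \e{S} and \e{univ}, $\chi$ is locally integrable, so frequencies below $\omega_0$ contribute $O(T^2)$. In the variable $y=\ln\omega$, the remaining error is $T^{2-H}$ times the scalar product of one fixed $L^2$ function with the translate of another by $\ln(1/T)$. It is therefore $o(T^{2-H})$.
\end{proof}

\medskip
\emph{$1/f$ noise.--} At $\alpha=1$ the variance diverges only logarithmically. In this borderline case the constant can be calculated, and it is the same as for white noise.

\begin{theorem}\label{th:pink}
Assume \e{S} and (N1)--(N4). Let $|\omega|S(\omega)$ be bounded and $V(\infty)=\infty$. Define $\omega_y$ by $V(\omega_y)=y$. Then, as $Y\to\infty$,
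\be
\frac1{\ln Y}\int_1^Y\Big|\frac{\chi(\omega_y)\sqrt y}{r_0}-\sqrt{\frac2\pi}\,\Big|^2\frac{dy}{y}=O\Big(\frac{\ln\ln Y}{\ln Y}\Big).
\label{eq:pink}
\ee
\end{theorem}

\begin{proof}
Let $\beta(y)$ be the value at time $0$ of the noise restricted to $|\omega|<\omega_y$. Disjoint bands are independent, so $\beta$ is a standard Brownian motion in $y$. Put $K=\ln Y$, and split the noise at $\omega_Y$ into $\eta_<$ and $\eta_>$. Let $Q'$ be the Gaussian ensemble conditioned on the convex event $E=\{\min_{[0,Y]}\beta\ge-K\}$. By the reflection principle, $E$ has probability at most $K/\sqrt Y$. We compare both $Q_1$ and an explicitly solvable ensemble with $Q'$, for variables $\xi$ that are linear in $\eta_<$.

\emph{Step 1: the record ensemble.} For integers $1\le j\le Y$, take a power of two $t_j\in[1/(2\omega_j),1/\omega_j]$, and let $\delta\le\min t_j$. Under $Q_1$ we have $Z(t_j)/t_j>-1$. The filter of $\beta(j)-Z(t_j)/t_j$ is bounded by $4\min(|\omega|/\omega_j,\omega_j/|\omega|)$. Since $S\le C/|\omega|$ and $|g_1^\delta|\le1$, this variable has bounded Gaussian variance and bounded $Q_1$-mean. The $Q_1$-mean of $\beta(y)-\beta(y')$ is at most $|y-y'|$ in modulus. By \e{subg}, chaining on unit intervals, and a union bound, $Q_1(E^c)\le CYe^{-cK^2}\to0$.

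Let $N=\sup_{u>0}|Z_<(u)|/u$. The identity $\Phi(\mu\iota)=\mu$ uses only stationarity and so holds for $\eta_>$. By monotonicity, the marginal density of $\eta_<$ under $Q_1$, relative to its Gaussian law, is at most $1+N$. The maximal ergodic inequality gives $\lr{N^2}\le4Y$. Borell's inequality then gives
\[
Q_1(N>K\sqrt Y)\le(1+2\sqrt Y)\,e^{-(K-2)^2/4}\to0 .
\]
For large $Y$, the event $E_1=E\cap\{N\le K\sqrt Y\}$ thus has $Q_1(E_1)\ge1/2$, and $Q_1[e^\xi;E_1]\le2K^2Q'[e^\xi]$.

\emph{Step 2: the Bessel ensemble.} Let $Q^*$ have the normalized log-concave weight $\mathbf 1_E\,(\beta(Y)+K)/K$. Under $Q^*$, the process $\beta+K$ is a three-dimensional Bessel process started at $K$, with drift $1/(\beta+K)$ \cite{RevYor99}. Its second moment at $Y$ is $K^2+3Y$. So for large $Y$ the event $E_2=\{\beta(Y)+K\le K\sqrt Y\}$ has $Q^*(E_2)\ge1/2$, and $Q^*[e^\xi;E_2]\le K\,Q'[e^\xi]$. The mean drift is
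\[
g^*(y)=Q^*\Big[\frac1{\beta(y)+K}\Big]=\frac1K\,{\rm Prob}\Big(\min_{[0,y]}\beta\ge-K\Big)=\frac1K\,{\rm erf}\Big(\frac K{\sqrt{2y}}\Big).
\]
In the Gaussian ensemble, $\xi-\int_0^Y{\rm Re}\,\tilde\psi(\omega_y)\,d\beta(y)$ is independent of $\beta$. Hence $Q^*[\xi]=\int_0^Y{\rm Re}\,\tilde\psi(\omega_y)\,g^*(y)\,dy$.

\emph{Step 3: comparison.} Apply Lemma~\ref{le:compare} to $(Q_1,Q')$ and $(Q^*,Q')$ and let $\delta\to0$. This gives $\int_0^Y|g_1(\omega_y)-g^*(y)|^2dy\le C\ln K$. Moreover,
\[
0\le\sqrt{2/(\pi y)}-g^*(y)\le\min\big(y^{-1/2},K^2y^{-3/2}\big),
\]
and the square of this bound has integral $O(\ln K)$ over $[1,\infty)$. Theorem~\ref{th:univ} now gives \e{pink}.
\end{proof}

\medskip
\emph{Conclusions.--} For the neurons considered here, the cell-specific spectra in the FDR \e{FDR} combine at high frequencies into a single cell-specific number, the firing rate. For power-law and $1/f$ noise, the resulting law is
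\[
|\chi(\omega)|^2\,V(\omega)\simeq\vartheta\,r_0^2 ,
\]
in the senses of Theorems~\ref{th:power} and \ref{th:pink}. The relative gain at a frequency is inversely proportional to the standard deviation of all slower current fluctuations. The known white-noise response is the case $\alpha=0$. The instantaneous response found for Ornstein-Uhlenbeck noise cannot survive once the variance is infinite.

The law can also be read in reverse. If the intrinsic noise has a power-law tail as in Theorem~\ref{th:power}, the limiting phase lag gives its exponent, and the gain gives its amplitude up to the factor $\vartheta_\alpha$. This requires only spike times under stimulation. The voltage, the nonlinearity $f(v)$, and the adaptation parameters, all of which are needed to use \e{FDR}, do not enter.

Several limitations remain. The statements on the frequency axis hold in the mean square and not at each frequency, although the step response \e{step} is an ordinary limit. We have no closed form for $\vartheta_\alpha$ when $0<|\alpha|<1$. Finally, the finite threshold is essential. The constant in \e{univ} is not uniform as $v_T\to\infty$ in the exponential model, where the spike onset is known to set a different decay \cite{FouHan03}. The crossover between the two regimes for a general spectrum is left open.

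\end{document}
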